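\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,float}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\renewcommand{\baselinestretch}{1.25}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Characterizing the Plurality Veto Core via Clone Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voting rule is \textit{$p$-clone resistant} if its choices among the original alternatives are unaffected by a clone that a fraction $p$ of each type of voter ranks below its original.
For $p\in(0,1)$ and four or more alternatives, no nontrivial scoring rule has this property.
We study the larger class of anonymous, neutral rules under which a common winner of two electorates also wins in their union.
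Suppose that the number of alternatives is unbounded, and impose continuity, later-no-harm, and a responsiveness condition.
Then, for every rational $p\in[1/2,1)$, the class has a finest $p$-clone resistant member.
It is the plurality veto core, which is known for its optimal metric distortion.
Under full independence of clones, we obtain an asymptotic classification without the three additional conditions.
On each fixed set of alternatives, a rule in the class agrees with this core, with its inverse, or with the trivial rule in almost all large, uniformly random elections.
\end{abstract}

\section{Introduction}

A candidate who carries each of two districts expects to win when the votes are pooled.
She also expects the result to survive the nomination of a near copy of a rival.
Voting rules have difficulty meeting both expectations.
The first, in the strong form known as \textit{Consistency}, leads to scoring rules \citep{smith1973,young1975}.
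\citet{goto2026} tests these rules against a very regular entrant $x'$, which a fraction $p$ of the voters of each type place just below $x$ and the others place just above $x$.
His \textit{$p$-Clone Resistance} (\textit{$p$-CR}) asks that the same original alternatives be chosen after entry.
The Plurality rule passes the test at $p=1$.
For $p\in(0,1)$, every nontrivial scoring rule fails as soon as four alternatives are allowed.
What replaces the Plurality rule when voters disagree about the similar pair?

We answer this question for \textit{Weak Consistency}, which says only that a common winner of two electorates wins in their union.
The answer is a rule that was discovered for a different purpose.
The \textit{plurality veto core} chooses $a$ if the first-place votes of the other alternatives can be cancelled by distinct voters, each of whom prefers $a$ to the alternative whose vote she cancels.
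If rankings come from distances in a metric space, the total distance from the voters to any such alternative is at most three times the minimum \citep{gkatzelis2020}.
No deterministic rule guarantees a smaller factor \citep{anshelevich2018}.

Theorem~\ref{thm:main} derives this rule from axioms that mention neither distances nor first-place counts.
Consider anonymous rules, defined on all finite sets of alternatives, that satisfy \textit{Neutrality}, \textit{Weak Consistency}, \textit{Continuity}, \textit{Responsiveness}, and \textit{Later-No-Harm}.
The Plurality rule is one of them.
For every rational $p\in[1/2,1)$, the plurality veto core is the finest such rule that satisfies \textit{$p$-CR}: every other one chooses a superset of the core at every profile.
Thus the answer does not vary with $p$ on this interval.
The core is also independent of arbitrary clones in the sense of \citet{tideman1987}.

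The core often contains several alternatives.
Theorem~\ref{thm:districts} shows that this cannot be avoided under \textit{Neutrality}, \textit{Weak Consistency}, and \textit{Independence of Clones}.
On a fixed set of alternatives, every anonymous rule with these three properties agrees with the core, with the inverse core, or with the Trivial rule in almost all large, uniformly random elections.
The same theorem covers rules that are not weakly consistent.
For example, take any anonymous, neutral, clone-independent Condorcet rule and at least four alternatives.
In almost all such elections, \emph{every} alternative is a winner in all districts of some partition of the voters.

The conflict between variable electorates and clones is studied by \citet{brandl2016}.
They show that \textit{Weak Consistency} and \textit{Independence of Clones} are incompatible for deterministic rules that are continuous, unanimous, and single-valued on a dense set of profiles.
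They note that the Pareto rule escapes the conflict by being indecisive, and they resolve it with lotteries.
\citet{freeman2014} characterize instant runoff by clone independence within runoff scoring rules, and \citet{delemazure2026} treats approximate clones.
The plurality veto core is the set of winners of the matching rule of \citet{gkatzelis2020}.
\citet{kizilkaya2022,kizilkaya2023} and \citet{peters2023} describe these winners through veto procedures and matchings, and relate them to the veto core of \citet{moulin1981}.
These are equivalent descriptions of the set at a given profile.
We know of no earlier characterization of the rule by consistency and clone axioms.

\section{Model}

Alternatives are drawn from an infinite set $\cA$.
For a finite nonempty $A\subset\cA$, write $m=|A|$ and let $\cL(A)$ be the set of strict rankings of $A$.
A \textit{profile} on $A$ is a nonzero vector $R$ of nonnegative integers, where $R(\rho)$ counts the voters with ranking $\rho\in\cL(A)$.
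Pooling electorates adds their profiles.
A \textit{rule} $F$ selects a nonempty set $F(R)\subseteq A$ for each such $A$ and $R$.
Since voters have no names, all rules are anonymous.
A rule $F$ is the \textit{finest} in a class if it belongs to the class and $F(R)\subseteq G(R)$ for every $G$ in the class and every $R$.
A class has at most one finest rule.

Let $w_k(a,R)$ be the number of voters who put $a$ in position $k$.
The \textit{position vector} of $a$, and its numbers of first and last places, are
\[
w(a,R)=\bigl(w_1(a,R),\ldots,w_m(a,R)\bigr),\qquad
f_a(R)=w_1(a,R),\qquad \ell_a(R)=w_m(a,R).
\]
We omit $R$ when it is clear.
We write $e_k$ for the $k$th unit vector and $\one$ for the vector of ones.
The \textit{uniform profile} $U$ has one voter with each ranking.
A \textit{cyclic profile} has one voter with each of the $m$ rotations of some ranking.

Let $p\in[0,1]$ be rational, let $x\in A$ and $x'\notin A$, and suppose that $pR$ has integer entries.
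In the \textit{$p$-clone extension} of $x$ at $R$, for each $\rho$, exactly $pR(\rho)$ of the voters with ranking $\rho$ insert $x'$ immediately below $x$.
The others insert it immediately above $x$ \citep{goto2026}.
More generally, a nonempty set $C$ is a \textit{clone set} of a profile if every voter ranks the members of $C$ consecutively.

\subsection{Axioms and the plurality veto core}

In the following conditions, $R$ and $Q$ are profiles on the same set $A$.

\begin{itemize}
\item[] \textbf{\textit{Neutrality}.} $F(\sigma R)=\sigma(F(R))$ for each permutation $\sigma$ of $A$.
\item[] \textbf{\textit{Weak Consistency}.} $F(R)\cap F(Q)\subseteq F(R+Q)$.
\item[] \textbf{\textit{Continuity}.} $F(kR+Q)\subseteq F(R)$ for all sufficiently large integers $k$.
\item[] \textbf{\textit{Responsiveness}.} If $m\ge2$ and all voters in $Q$ rank $a$ last, then $a\notin F(kU+Q)$ for every integer $k\ge1$.
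\item[] \textbf{\textit{Later-No-Harm}.} If $a\in F(R)$, then $a$ is still chosen after some voters reorder the alternatives that they rank below $a$.
\end{itemize}

We call these five conditions the \textit{basic axioms}.
\textit{Weak Consistency} is the population-consistency of \citet{brandl2016}.
\textit{Consistency} additionally demands equality when the intersection is nonempty.
\textit{Continuity} is the overwhelming majority condition of \citet{myerson1995}.
\textit{Responsiveness} says that a perfectly symmetric tie is broken against an alternative that all additional voters rank last.
\textit{Later-No-Harm} adapts the condition of \citet{woodall1997} to complete rankings.

We use two conditions on clones.

\begin{itemize}
\item[] \textbf{\textit{$p$-Clone Resistance} (\textit{$p$-CR}).}
If $\widetilde R$ is a $p$-clone extension of a profile $R$ on $A$, then $F(\widetilde R)\cap A=F(R)$.
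\item[] \textbf{\textit{Independence of Clones}.}
Let $C$ be a clone set of $\widetilde R$, let $x\in C$, and obtain $R$ by deleting $C\setminus\{x\}$.
Then $F(\widetilde R)\setminus C=F(R)\setminus\{x\}$, and $F(\widetilde R)$ meets $C$ if and only if $x\in F(R)$.
\end{itemize}

A $1/2$-clone extension is unchanged when $x$ and $x'$ are exchanged.
Hence \textit{Neutrality} and \textit{Independence of Clones} imply \textit{$1/2$-CR}.
A neutral rule also chooses all alternatives at every multiple of a uniform or cyclic profile, because the symmetries of such a profile act transitively on $A$.

For $B\subseteq A\setminus\{a\}$, let $f(B)=\sum_{b\in B}f_b$, and let $N_a(B)$ count the voters who rank $a$ above at least one member of $B$.
The \textit{plurality veto core} is
\begin{equation}\label{eq:core}
V(R)=\{a\in A\mid f(B)\le N_a(B)\text{ for every }B\subseteq A\setminus\{a\}\}.
\end{equation}
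By Hall's theorem, $a\in V(R)$ if and only if there are disjoint groups of voters $(T_b)_{b\ne a}$ such that $|T_b|=f_b$ and everyone in $T_b$ ranks $a$ above $b$.
We call them \textit{veto groups} for $a$.
Taking $B=A\setminus\{a\}$ in \eqref{eq:core} shows that
\begin{equation}\label{eq:firstlast}
a\in V(R)\quad\Longrightarrow\quad f_a\ge\ell_a.
\end{equation}

The core is nonempty by the following \textit{token procedure} of \citet{kizilkaya2022}.
Give each $b$ exactly $f_b$ tokens.
One after another, each voter removes a token from her least preferred alternative that still has one.
If $a$ owns the last token, the voters who removed the tokens of each $b\ne a$ form veto groups for $a$.

The \textit{inverse core} $V^-$ applies $V$ after reversing all rankings.
The Plurality rule maximizes $f_a$, and the Trivial rule always chooses $A$.

\section{Results}

Our main result determines, for each $p$, whether the basic axioms and \textit{$p$-CR} admit a finest rule.

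\begin{theorem}\label{thm:main}
Let $p\in[0,1]$ be rational.
Consider the class of rules, defined on all finite nonempty subsets of $\cA$, that satisfy \textit{Neutrality}, \textit{Weak Consistency}, \textit{Continuity}, \textit{Responsiveness}, \textit{Later-No-Harm}, and \textit{$p$-CR}.
\begin{enumerate}[(i)]
\item If $1/2\le p<1$, the plurality veto core is the finest rule in the class.
Moreover, every rule $F$ in the class satisfies
\begin{equation}\label{eq:sandwich}
V(R)\subseteq F(R)\subseteq\{a\mid f_a(R)\ge\ell_a(R)\}\qquad\text{for every }R.
\end{equation}
Both statements remain true if \textit{$p$-CR} is replaced by \textit{Independence of Clones}.
\item If $p<1/2$, the class is empty.
\item If $p=1$, the class contains the Plurality rule and the plurality veto core, and it has no finest rule.
\end{enumerate}
\end{theorem}

Weakly consistent rules need not be scoring rules, so the representation theorem of \citet{young1975} is not available.
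Theorem~\ref{thm:score} takes its place.
It says that every winner has a nonnegative score under a vector that rewards only first places.
It also says that most of the penalty falls on a number of bottom positions that does not grow with $m$.

\begin{theorem}\label{thm:score}
Let $p\in(0,1)$ be rational, and let $F$ satisfy \textit{Neutrality}, \textit{Weak Consistency}, \textit{Continuity}, \textit{Responsiveness}, and \textit{$p$-CR}.
For every $A$ with $m\ge2$, there are numbers $\beta_2,\ldots,\beta_m\ge0$ with sum $1$ such that
\begin{equation}\label{eq:score}
f_a(R)\ge\sum_{k=2}^m\beta_k\,w_k(a,R)
\qquad\text{for every profile $R$ on $A$ and every }a\in F(R),
\end{equation}
and
\begin{equation}\label{eq:tail}
\sum_{k=2}^{m-r}\beta_k\le\frac{p}{p+r(1-p)}
\qquad\text{for }r=1,\ldots,m-1.
\end{equation}
\end{theorem}

The proof combines a separation argument in the tradition of \citet{young1975} with the cloned cyclic profiles of \citet{goto2026}.

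\begin{proof}
Let $j$ be a positive integer.
\textit{Weak Consistency} and \textit{Continuity} give
\[
F(R)\subseteq F(jR)\subseteq F(kjR)\subseteq F(R)
\]
for large $k$, so $F(jR)=F(R)$.
By clearing denominators, we may therefore extend $F$ and its axioms to profiles with rational weights.
Then $p$-clone extensions always exist.

Let $W$ be the set of vectors $w(a,R)$, where $R$ is a rational profile on $A$ and $a\in F(R)$.
This set is closed under multiplication by positive rationals.
It is closed under addition, since we can relabel one profile so that the two winners coincide and then apply \textit{Weak Consistency}.
A cyclic profile shows that $\one\in W$.

Let $Z_a$ have one voter for each ranking in which $a$ is last.
Suppose that $a\in F(R)$ and $w(a,R)=\one+\varepsilon e_m$ for some rational $\varepsilon>0$.
The sum of $\sigma R$ over all permutations $\sigma$ that fix $a$ is $U+\varepsilon Z_a$.
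Then $a$ is chosen at this sum, contrary to \textit{Responsiveness}.
Hence $\one+\varepsilon e_m\notin W$.

Let $K$ be the real convex cone generated by $W$.
A rational linear system with a nonnegative real solution has a nonnegative rational solution, so every nonzero rational point of $K$ belongs to $W$.
Thus $\one$ is not an interior point of $K$.
A supporting hyperplane at $\one$ gives a vector $s\ne0$ with
\[
s\cdot\one=0,\qquad s\cdot w\ge0\quad\text{for all }w\in W.
\]

We next show that $s_k\le0$ for all $k\ge2$.
For $2\le k\le m-1$, take a cyclic profile on $m-1$ of the alternatives, and let $a$ be one of them.
The sets ranked above $a$ form a chain, so some $x$ is above $a$ exactly when the position of $a$ is at least $k$.
Add the missing alternative as a $p$-clone of $x$.
Then $a$ is still chosen, and its position vector is $\one-e_k$.
Hence $s_k\le0$.
For $k=m$, \textit{Responsiveness} implies that some $b\ne a$ is chosen at $U+Z_a$.
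Its position vector is $(m-1)!\,\one+(m-2)!\,(\one-e_m)$, so $s_m\le0$.
Since $s\ne0$ and $s\cdot\one=0$, we have $s_1>0$.
The numbers $\beta_k=-s_k/s_1$ are nonnegative, sum to $1$, and satisfy \eqref{eq:score}.

Finally, take a cyclic profile on $m-r$ of the alternatives, including $a$.
Add the other $r$ alternatives one at a time, each as a $p$-clone of $a$.
By \textit{$p$-CR}, $a$ is chosen at the end.
Each step moves $a$ down by one position for a fraction $1-p$ of the voters of every type.
Its final position vector therefore satisfies
\[
w_1=p^r,\qquad
w_k\ge p^r+r(1-p)p^{r-1}\quad\text{for }2\le k\le m-r.
\]
The two terms count the voters for whom $a$ started in position $k$ and never moved, or started in position $k-1$ and moved once.
Substitution in \eqref{eq:score} gives \eqref{eq:tail}.
\end{proof}

We now verify the properties of the core.

\begin{lemma}\label{lem:core}
The plurality veto core satisfies the basic axioms, \textit{Independence of Clones}, and \textit{$p$-CR} for every rational $p\in[1/2,1]$.
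\end{lemma}

\begin{proof}
\textit{Neutrality} is immediate.
The conditions in \eqref{eq:core} are finitely many weak homogeneous linear inequalities in $R$, which gives \textit{Weak Consistency} and \textit{Continuity}.
\textit{Responsiveness} follows from \eqref{eq:firstlast}.
Reordering alternatives below $a$ changes neither $f$ nor $N_a$, which gives \textit{Later-No-Harm}.

Let $C$, $x$, $\widetilde R$, and $R$ be as in \textit{Independence of Clones}.
First let $a\notin C$.
If $B$ meets $C$, replacing $B$ by $B\cup C$ leaves $N_a(B)$ unchanged and does not decrease $f(B)$.
At $\widetilde R$ it is therefore enough to check the sets that contain $C$ or avoid $C$.
Their inequalities are exactly those for $a$ at $R$.
Next, for $c\in C$, the inequalities with $B\cap C=\emptyset$ are those for $x$ at $R$.
Thus $c\in V(\widetilde R)$ implies $x\in V(R)$.

Conversely, let $x\in V(R)$ and fix veto groups for $x$.
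The number of voters outside these groups is $f_x(R)=\sum_{c\in C}f_c(\widetilde R)$.
If this number is zero, the same groups serve for every member of $C$.
Otherwise, let the unused voters run the token procedure on $C$, with $f_c(\widetilde R)$ tokens for each $c\in C$.
This supplies the missing veto groups for the owner of the last token.
In both cases $V(\widetilde R)$ meets $C$.

For \textit{$p$-CR}, it remains to show that $x\in V(R)$ implies that $x$ itself is chosen at its $p$-clone extension.
Only the inequalities for the sets $B\cup\{x'\}$ with $B\subseteq A\setminus\{x\}$ are new.
Let $n$ be the number of voters, and evaluate $f$ and $N_x$ at $R$.
The new inequality is
\[
f(B)+(1-p)f_x\le N_x(B)+p\bigl(n-N_x(B)\bigr).
\]
Since $p\ge1/2$, its left side is at most $(1-p)f(B)+p\bigl(f(B)+f_x\bigr)$.
This is at most $(1-p)N_x(B)+pn$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
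(i) By Lemma~\ref{lem:core}, it suffices to prove \eqref{eq:sandwich} for a rule $F$ in the class.
The statement for \textit{Independence of Clones} then follows from the case $p=1/2$.
As before, we allow rational weights.

Let $a\in V(R)$, where $R$ is an integer profile and $m\ge2$.
We will clone the rivals of $a$ and reorder alternatives below $a$ until every rival violates \eqref{eq:score}.
Let $Q_0$ contain, for each $b\ne a$, one voter who ranks $a$ first and $b$ last.
Fix a positive integer $j$ and put $Q=jR+Q_0$.
By \textit{Continuity}, it is enough to show that $a\in F(Q)$ for every $j$.

Take $j$ copies of the veto groups at $R$ and add the voters of $Q_0$.
This gives disjoint groups $(T_b)_{b\ne a}$ in $Q$ such that
\[
|T_b|=f_b(Q)+1
\]
and everyone in $T_b$ ranks $a$ above $b$.
Let $n$ be the number of voters in $Q$.
Since $p<1$, we can choose a positive integer $r$, and then a positive integer $h$, such that
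\begin{equation}\label{eq:choice}
\delta:=\frac{p}{p+r(1-p)}<\frac1{n+1},\qquad p^h\le\frac1r.
\end{equation}

Perform $h$ rounds of cloning.
In each round, add one $p$-clone of every alternative other than $a$ that was present at the start of the round, one at a time.
Call the resulting profile $\widetilde Q$, and let $M$ be its number of alternatives.
Each $b\ne a$ has become a family $C_b$ of $2^h$ alternatives, all of which the voters in $T_b$ rank below $a$.
Cloning divides first places in the proportions $p$ and $1-p$.
Hence, for $c\in C_b$,
\[
f_c(\widetilde Q)=\pi_c\,f_b(Q),
\]
where $\pi_c$ is a product of $h$ factors from $\{p,1-p\}$ and $\sum_{c\in C_b}\pi_c=1$.
Since $p\ge1/2$, we have $0<\pi_c\le p^h\le1/r$.
In particular, $r\le|C_b|\le M-1$.

The rational vector $(r\pi_c)_{c\in C_b}$ lies in the polytope
\[
\Bigl\{y\in[0,1]^{C_b}\Bigm|\sum_{c\in C_b}y_c=r\Bigr\},
\]
whose vertices are the indicator vectors of the $r$-element subsets of $C_b$.
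Write it as a rational convex combination of these vertices, and divide $T_b$ in the same proportions.
Each part of $T_b$ moves its subset to the last $r$ positions, using the $r!$ possible orders in equal shares.
Do this for every $b\ne a$, and call the result $Q^*$.
Only alternatives below $a$ have been reordered, so no first place has changed.
Moreover, each $c\in C_b$ now occupies each of the last $r$ positions with weight at least $\pi_c|T_b|$.

Apply Theorem~\ref{thm:score} to the $M$ alternatives.
By \eqref{eq:tail} and \eqref{eq:choice}, every $c\in C_b$ satisfies
\[
\sum_{k=2}^M\beta_k\,w_k(c,Q^*)
\ge(1-\delta)\,\pi_c\bigl(f_b(Q)+1\bigr)
>\pi_c\,f_b(Q)=f_c(Q^*).
\]
So \eqref{eq:score} excludes every alternative other than $a$, and $F(Q^*)=\{a\}$.
\textit{Later-No-Harm} gives $a\in F(\widetilde Q)$.
Removing the clones in reverse order and applying \textit{$p$-CR} gives $a\in F(Q)$.
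This proves the first inclusion in \eqref{eq:sandwich}.

For the second inclusion, fix $A$ with $m\ge2$ and take $\beta$ from Theorem~\ref{thm:score}.
For $2\le k\le m-1$, consider two voters who both put $a$ in position $k$.
One ranks $b$ first and $c$ last, and the other ranks $c$ first and $b$ last.
Then $a$ is in the core, so $F$ chooses it, and \eqref{eq:score} reads $0\ge2\beta_k$.
Therefore $\beta_m=1$, and \eqref{eq:score} says that every winner has $f_a\ge\ell_a$.

(ii) Start with the single alternative $x$ and $q$ voters, where $pq$ is an integer.
By \textit{$p$-CR}, $x$ is chosen at the $p$-clone extension $\widetilde R$.
By \textit{Neutrality} and \textit{Weak Consistency}, it is also chosen at $U+\widetilde R$.
This profile consists of $(1+pq)U$ and $(1-2p)q>0$ voters who rank $x$ last, which contradicts \textit{Responsiveness}.

(iii) The Plurality rule satisfies the basic axioms and \textit{$1$-CR}, and so does $V$.
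Let three voters have the ranking $a\succ b\succ c$, two have $b\succ c\succ a$, and two have $c\succ b\succ a$.
The Plurality rule chooses only $a$, whereas $V$ excludes $a$ by \eqref{eq:firstlast}.
No rule is contained in both.
\end{proof}

For $p=1/2$, part (i) also holds when the number of alternatives is capped.
Adding one clone of $a$ to a cyclic profile gives $a$ the position vector $(1/2,1,\ldots,1,1/2)$, so \eqref{eq:score} already forces $\beta_m=1$.
The proof then works with $r=1$, $\delta=0$, and no rounds of cloning.

We now keep only \textit{Neutrality} and \textit{Independence of Clones}.
For a rule $F$, let $D_F(R)$ be the set of alternatives $a$ for which the voters can be partitioned into one or more districts that all choose $a$.
That is, $R=R_1+\cdots+R_t$ with $a\in F(R_i)$ for every $i$.
\textit{Weak Consistency} is the statement $D_F=F$.
Call $R$ \textit{$\lambda$-flat} if
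\[
\max_{\rho\in\cL(A)}R(\rho)\le\lambda\min_{\rho\in\cL(A)}R(\rho).
\]
The next result shows that $D_F$ has only three possible forms near the uniform profile.
They parallel the Plurality, inverse Plurality, and Trivial rules in \citet{goto2026}.

\begin{theorem}\label{thm:districts}
Let $F$ satisfy \textit{Neutrality} and \textit{Independence of Clones}, and fix $A$ with $m\ge2$.
Exactly one of the following holds for profiles on $A$.
\begin{enumerate}[(i)]
\item Every winner at every profile has $f_a\ge\ell_a$.
At every $3/2$-flat profile,
\[
D_F(R)=V(R)=\{a\mid f_a\ge\ell_a\}.
\]
\item Every winner at every profile has $f_a\le\ell_a$.
At every $3/2$-flat profile,
\[
D_F(R)=V^-(R)=\{a\mid f_a\le\ell_a\}.
\]
\item Some profile has a winner with $f_a>\ell_a$, and some profile has a winner with $f_a<\ell_a$.
There is $\lambda>1$, depending on $F$ and $A$, such that $D_F(R)=A$ at every $\lambda$-flat profile.
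\end{enumerate}
\end{theorem}

\citet{brandl2016} also combine symmetric profiles with clones to determine a rule near the uniform profile.
Here we need an exact partition of the given voters.

\begin{proof}
Fix $a$.
The rule chooses $a$ in each of the following districts, and each of them has $f_a=\ell_a$.

\begin{enumerate}[(a)]
\item \emph{For some $b\ne a$ and $t\ge1$, exactly $t$ voters with each ranking in which $a$ and $b$ are adjacent.}
The set $\{a,b\}$ is a clone set, and deleting $b$ leaves a multiple of a uniform profile.
So $a$ or $b$ is chosen.
Exchanging them preserves the district, so both are chosen.

\item \emph{One voter with each of several rotations of a ranking, including the rotation with $a$ first and the rotation with $a$ last.}
Arrange the alternatives on a circle.
Each rotation cuts the circle at one point.
The arcs between consecutive cuts are clone sets, and $\{a\}$ is one of the arcs.
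Reducing each arc to one alternative leaves a cyclic profile, as in Figure~\ref{fig:rotation}.
So $a$ is chosen.

\item \emph{One voter who ranks $a$ first and one who ranks $a$ last.}
The set $A\setminus\{a\}$ is a clone set, and reducing it leaves the uniform profile on two alternatives.
\end{enumerate}

\begin{figure}[H]
\centering
\begin{tabular}{c|l}
Voters & Ranking\\ \hline
1 & $a\succ[\,b\succ c\,]\succ[\,d\succ e\,]$\\
1 & $[\,d\succ e\,]\succ a\succ[\,b\succ c\,]$\\
1 & $[\,b\succ c\,]\succ[\,d\succ e\,]\succ a$
\end{tabular}
\qquad$\longrightarrow$\qquad
\begin{tabular}{c|l}
Voters & Ranking\\ \hline
1 & $a\succ b\succ d$\\
1 & $d\succ a\succ b$\\
1 & $b\succ d\succ a$
\end{tabular}
\caption{A district of type (b), with clone sets in brackets, and its reduction.}
\label{fig:rotation}
\end{figure}

Let $R$ be $3/2$-flat, with smallest entry $L$, and put $t=\lfloor L/2\rfloor$.
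The entries are integers, so none exceeds $L+t$.
Call a ranking \textit{extreme} if it has $a$ first or last, and \textit{intermediate} otherwise.
If $t\ge1$, remove the district of type (a) for each $b\ne a$.
This uses $t$ voters with each extreme ranking and $2t\le L$ voters with each intermediate ranking.
Whether or not $t\ge1$, at least $L-t$ voters now remain for each extreme ranking, and at most $L-t$ for each intermediate ranking.

Group the rankings into rotation classes.
In each class, repeatedly form a district of type (b) from the two extreme rankings and all intermediate rankings that still have voters.
The intermediate rankings are exhausted after at most $L-t$ steps, so there are enough voters with the extreme rankings.
Then form as many districts of type (c) as possible.
Exactly $|f_a(R)-\ell_a(R)|$ voters are left over.
They all rank $a$ first if $f_a(R)>\ell_a(R)$, and they all rank $a$ last if $f_a(R)<\ell_a(R)$.

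Next consider a single voter and two alternatives $a$ and $b$.
Since the choice set is nonempty and $F$ is neutral, $a$ is chosen when the voter ranks it first or when she ranks it last.
Expand $b$ into the clone set $A\setminus\{a\}$ and use \textit{Neutrality} on $A$.
It follows that $F$ always chooses a single voter's first alternative on $A$, or always chooses her last alternative, or both.
In particular, the bounds on winners in (i) and (ii) cannot both hold.

Suppose that all winners have $f_a\ge\ell_a$.
Then a single voter's first alternative is chosen.
If $R$ is $3/2$-flat and $f_a(R)\ge\ell_a(R)$, each leftover voter can form a district by herself, so $a\in D_F(R)$.
Conversely, $a\in D_F(R)$ implies $f_a(R)\ge\ell_a(R)$ by summing over districts.
Thus $D_F(R)=\{a\mid f_a\ge\ell_a\}$.
By Lemma~\ref{lem:core} and \eqref{eq:firstlast}, this argument applies to $V$, and $D_V=V$.
This gives (i).
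Reversing all rankings preserves the two axioms and flatness, and gives (ii).

Suppose finally that neither bound holds.
After reversing all rankings if necessary, assume that a single voter's first alternative is chosen.
As above, $a\in D_F(R)$ whenever $R$ is $3/2$-flat and $f_a(R)\ge\ell_a(R)$.
By \textit{Neutrality}, there is a profile $Q$ with $a\in F(Q)$ and $\ell_a(Q)-f_a(Q)\ge1$, whose number $q$ of voters does not depend on $a$.
Let $R$ be $\lambda$-flat, where $\lambda\le3/2$, with smallest entry $L$.
Suppose that $j=\ell_a(R)-f_a(R)$ is positive.
Then $j\le(m-1)!\,(\lambda-1)L$, so the entries of $R-jQ$ lie between
\[
L\bigl(1-q\,(m-1)!\,(\lambda-1)\bigr)\quad\text{and}\quad\lambda L.
\]
If $\lambda$ is close enough to $1$, depending only on $q$ and $m$, then $R-jQ$ is a $3/2$-flat profile.
It has $f_a\ge\ell_a$, so $a\in D_F(R-jQ)$.
Adding $j$ districts equal to $Q$ gives $a\in D_F(R)$.
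This proves (iii).
\end{proof}

A \textit{Condorcet winner} is an alternative that a strict majority prefers to each other alternative.

\begin{corollary}\label{cor:random}
Let $F$ satisfy \textit{Neutrality} and \textit{Independence of Clones}, and fix $A$ with $m\ge2$.
Let $n$ voters draw their rankings independently and uniformly, and let $n\to\infty$.
\begin{enumerate}[(i)]
\item If $F$ satisfies \textit{Weak Consistency}, then one of $V$, $V^-$, and the Trivial rule agrees with $F$ with probability tending to $1$.
The expected number of winners tends to $m/2$ in the first two cases and to $m$ in the third.
\item If $m\ge4$ and $F$ chooses the Condorcet winner whenever there is one, then $D_F(R)=A$ with probability tending to $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For each $\lambda>1$, the profile is $\lambda$-flat with probability tending to $1$, by the law of large numbers.
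The difference $f_a-\ell_a$ is a sum of $n$ independent copies of a bounded, symmetric, nonconstant variable.
Hence each of the events $f_a\ge\ell_a$ and $f_a\le\ell_a$ has probability tending to $1/2$.
Part (i) now follows from Theorem~\ref{thm:districts} and $D_F=F$.

For (ii), a single voter's first alternative is a Condorcet winner with $f_a>\ell_a$.
Next take distinct $b,c,d\ne a$.
For each of them, let two voters rank it first and $a$ second.
Add a seventh voter who ranks $a$ last.
Then $a$ is a Condorcet winner with $f_a=0<1=\ell_a$.
Hence case (iii) of Theorem~\ref{thm:districts} applies.
\end{proof}

Part (ii) applies, for example, to the rule of \citet{schulze2011}.
The districts in our proof may have ties.
These can be avoided by replicating the electorate if $F$ has two further properties: replication does not change its choices, and any winner can be made the unique winner by adding one voter.
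To see this, let $K$ be the real convex cone generated by the profiles at which $a$ wins, and let $K'$ be the cone generated by those at which it wins alone.
The two properties put $K$ in the closure of $K'$.
By convexity, $K'$ contains the interior of $K$.
In case (iii) of Theorem~\ref{thm:districts}, this interior contains every profile $R$ with $\max R(\rho)<\lambda\min R(\rho)$.
Some multiple of such a profile is therefore a sum of districts in which $a$ is the unique winner.

\appendix
\section{Independence of the Axioms}

Fix a rational $p\in[1/2,1)$.
For each axiom in Theorem~\ref{thm:main} other than \textit{Neutrality}, we give a rule that satisfies the other five but does not contain $V$.
We have not determined whether \textit{Neutrality} can be dropped.
The first four rules exclude $a$ at the two-voter profile $R^*$ with rankings $b\succ a\succ c$ and $c\succ a\succ b$, although $a\in V(R^*)$.

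Two of the examples use a convex closure.
Let $G$ be a neutral rule defined on profiles with real weights.
Suppose that it is invariant under scaling and that the winning region of each alternative is closed in the simplex of profiles of total weight one.
Let $\widehat G$ choose $a$ at $R$ if $R$ is a sum of real profiles at each of which $G$ chooses $a$.
Then $\widehat G$ satisfies \textit{Neutrality} and \textit{Weak Consistency}.
It satisfies \textit{Continuity} because the convex hull of a compact set is compact.
It satisfies \textit{$p$-CR} if $G$ has the following properties for all $a\in A$.
\begin{enumerate}[(P1)]
\item If $a$ is chosen at $R$, it is chosen at each $p$-clone extension of $R$.
\item If $a$ is chosen at a profile on $A\cup\{x'\}$ with clone set $\{x,x'\}$, it is chosen after $x'$ is deleted.
\end{enumerate}
Indeed, extension and deletion are linear, and a clone set of a sum is a clone set of every summand.

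\begin{itemize}
\item[] \textbf{Without \textit{$p$-CR}.}
Use the Plurality rule.

\item[] \textbf{Without \textit{Continuity}.}
Choose the members of $V(R)$ with at least one first place.
The token procedure shows that there is such a member.
The remaining axioms follow from Lemma~\ref{lem:core}, since $x$ keeps a fraction $p>0$ of its first places when it is cloned.

\item[] \textbf{Without \textit{Weak Consistency}.}
Use instant runoff.
It repeatedly deletes an alternative with the fewest first places among those remaining, and chooses every alternative that survives for some resolution of ties.
It satisfies \textit{Neutrality} and \textit{Later-No-Harm}.
Its winning regions are finite unions of closed polyhedral cones, which gives \textit{Continuity}.
At a profile as in \textit{Responsiveness}, $a$ loses every possible final round.

For (P2), omit the first deletion of a member of $\{x,x'\}$ from the deletion sequence, and call the surviving member $x$.
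For (P1), follow the original sequence, but delete $x'$ as soon as it has the fewest first places.
While $x'$ remains, $x$ has at least as many first places as $x'$.
So if $x'$ is not minimal, the next alternative in the original sequence is different from $x$ and is still minimal.
Together, (P1) and (P2) give \textit{$p$-CR}.

\item[] \textbf{Without \textit{Responsiveness}.}
Use $\widehat G$, where $G$ is instant runoff.
It inherits \textit{Later-No-Harm}, since a reordering can be carried out proportionally in each summand.
Instant runoff never chooses an alternative without first places, so $a\notin\widehat G(R^*)$.

\item[] \textbf{Without \textit{Later-No-Harm}.}
We use a version of the simultaneous token procedure \citep{ianovski2021,kizilkaya2023,peters2023}.
Let $G$ choose $a$ if there are numbers $t_b\in[0,1]$, with $t_a=1$, such that
\begin{equation}\label{eq:eat}
\sum_{\rho}R(\rho)\Bigl(t_b-\max_{c\text{ below }b\text{ in }\rho}t_c\Bigr)_+=f_b
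\qquad\text{for every }b\in A.
\end{equation}
Here $z_+=\max\{z,0\}$, and an empty maximum is $0$.
To see that $G(R)\ne\emptyset$, let each voter consume, at unit speed, the tokens of her least preferred alternative that still has some.
The times at which the alternatives run out satisfy \eqref{eq:eat}, and the largest is $1$.
The winning regions are closed by compactness.
If $t_a=1$, each voter contributes a total of $1$ to the equations \eqref{eq:eat}, and nothing for alternatives above $a$.
Hence $G\subseteq V$.
It follows that $\widehat G\subseteq V$, so $\widehat G$ satisfies \textit{Responsiveness}.

For (P2), replace $t_x$ by $\max\{t_x,t_{x'}\}$.
For (P1), keep all the old numbers and increase $t_{x'}$ from $0$ to $t_x$.
The equations for the other alternatives and the total for the pair do not change.
The left side for $x'$ rises continuously from $0$ to $pf_x(R)$, so at some point it equals $(1-p)f_x(R)$.

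Now let $R$ have one voter with each of $a\succ c\succ b$, $b\succ c\succ a$, and $c\succ a\succ b$.
Then $a\in V(R)$.
If a summand of $R$ has weights $(u_1,u_2,u_3)$ and has $a$ in its core, \eqref{eq:core} gives $u_1\ge u_2$ and $u_1\ge u_3$.
Thus $R$ is a sum of such profiles only if they are all proportional to $R$, and $a\in\widehat G(R)$ would imply $a\in G(R)$.
But with $t_a=1$, \eqref{eq:eat} gives $t_b=1/2$ and $(t_c-1/2)_+=1$, which is impossible.
\end{itemize}

\begingroup
\renewcommand{\baselinestretch}{1.05}\small
\endgroup

\end{document}
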